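# On the saturation of efficient algorithms for sparse approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dictionary with coherence $M$, the Orthogonal Greedy Algorithm (OGA) recovers every $m$-sparse signal in $m$ steps if $m<\frac12(M^{-1}+1)$. Above this threshold its error after $K$ steps may decay as slowly as $K^{-1/2}$. We show that, under a standard complexity hypothesis, no polynomial-time algorithm has a better exponent. For every such algorithm and every $\theta>\frac12$ there are $m$-sparse signals with $Mm\le\theta$ on which the $K$-term error is at least $m^{-4}K^{-1/2}$ for all $K\le m^{\gamma\log m}$, while the error of OGA is at most $K^{-1/2}$. In particular, no efficient algorithm satisfies a Lebesgue-type inequality with polynomial depth of search in this range. For $\theta>1$ the lower bound persists up to $K=\exp(m^\gamma)$.

## 1. Introduction

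This paper asks whether two known limitations of greedy approximation belong to the greedy algorithms or to the problem they solve.

The first limitation is the threshold $m=\frac12(M^{-1}+1)$. Below it OGA recovers $m$-sparse signals exactly [8, 15], and Temlyakov and Zheltov [14] showed that at the threshold it may never do so. The second is *saturation*: even on very sparse signals, the error of a greedy algorithm after $K$ steps need not decay faster than $K^{-1/2}$ [7]. Both facts come from examples aimed at particular algorithms. They leave open whether another efficient method, allowed for instance $m^{100}$ terms, could do much better.

We show that both limitations apply to every efficient method, and that they set in together. The argument has two parts. In Section 3 we turn a graph into a linear system that either has a solution with boundedly many nonzero entries, or leaves a residual of order at least $K^{-1/2}$ on $K$-sparse vectors. In Section 4 we construct dictionaries with $Mm$ arbitrarily close to $\frac12$ that can carry such a system as a small perturbation. Section 5 contains the remaining proofs.

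A *dictionary* $\mathcal D$ is a set of $N$ unit vectors (atoms) spanning a Euclidean space $H$. Its *coherence* is
$$M:=\max\{|\langle\varphi,\varphi'\rangle|:\ \varphi,\varphi'\in\mathcal D,\ \varphi\ne\varphi'\}.$$
We write $\Phi x$ for the combination of atoms with coefficients $x$, and $\|x\|_0$ for the number of nonzero entries of $x$. Put
$$\sigma_m(f):=\min_{\|x\|_0\le m}\|f-\Phi x\|,\qquad \mathcal A_1^m(\mathcal D):=\{\Phi x:\ \|x\|_0\le m,\ \|x\|_1\le1\}.$$
If $Mm\le\theta<1$ and $\|x\|_0\le m$, then $\|\Phi x\|\le\|x\|_1\le\sqrt{m/(1-\theta)}\,\|\Phi x\|$. In this range it therefore matters little whether $x$ or $f$ is normalized. We use $[n]=\{1,\dots,n\}$, $e_i$ for standard basis vectors, $\mathbf 1$ for all-ones vectors, and $\log$ for the binary logarithm.

OGA starts from $f_0=f$. At step $K$ it selects an atom maximizing $|\langle f_{K-1},\varphi\rangle|$, and defines $f_K$ as $f$ minus its projection onto the atoms selected so far.

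For computation, $f$ is a rational vector, and each atom is specified by a rational vector proportional to it. An *efficient method* $A$ is an algorithm that receives $(\mathcal D,f,m,K)$, runs in time polynomial in the length of the input, and returns at most $K$ atoms. We denote by $A_K(f)$ the projection of $f$ onto their span. OGA is an efficient method.

Our lower bounds rest on the following assumption.

**Clique Hypothesis.** *There is no constant $C$ such that, for every $k$, some bounded-error randomized algorithm decides in time $O_k(q^C)$ whether a graph on $q$ vertices has a $k$-clique.*

This is a form of $\mathrm{W}[1]\ne\mathrm{FPT}$ for randomized algorithms. It follows from the randomized Exponential Time Hypothesis; see [3].

## 2. Lebesgue-type inequalities and saturation

An estimate $\|f-A_{\phi(m)}(f)\|\le C(m)\sigma_m(f)$ is called a *Lebesgue-type inequality*, and $\phi(m)$ is its *depth of search*. For OGA and $Mm\le\theta<\frac12$, Tropp [15] obtained one with $\phi(m)=m$ and $C(m)=O(\sqrt m)$. Temlyakov and Zheltov [14] obtained $C(m)=3$ with depth $m^{1+o(1)}$, for $m$ almost as large as $1/M$. Livshitz [12] sharpened this as follows.

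**Theorem 1.** *If $m\le\frac1{20M}$, then $\|f_{2m}\|\le3\sigma_m(f)$ for every $f\in H$.*

For OGA no such inequality reaches the threshold [14, Theorem 11].

**Theorem 2.** *For $m\ge2$ there are an infinite dictionary with $m=\frac12(M^{-1}+1)$ and an $m$-sparse signal for which a realization of OGA never selects an atom of the support.*

The atoms in that example are linearly independent, so its finite sections are solved by Gaussian elimination. What OGA retains beyond the threshold is the estimate of DeVore and Temlyakov [7].

**Theorem 3.** *In any dictionary, if $f=\Phi x$ with $\|x\|_1\le1$, then $\|f_K\|\le K^{-1/2}$.*

Less is known about arbitrary algorithms. Sparse approximation in general dictionaries is NP-hard [6, 13]. Foster, Karloff and Thaler [10] showed that it remains hard when the number of terms may grow by a factor $2^{\log^{1-\delta}N}$. Lin, Mirrokni and Woodruff [11] proved a barrier in terms of the restricted condition number, assuming a form of the Small-Set Expansion Hypothesis.

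The work closest to ours is that of Çivril [4]. For algorithms returning $m$ atoms, he proved hardness at coherence $m^{-1+\varepsilon}$ under the Unique Games Conjecture, and suggested that OGA should be the best possible algorithm at coherence $O(1/m)$.

Our main result reaches the threshold itself and matches the exponent in Theorem 3.

**Theorem 4.** *Assume the Clique Hypothesis. Let $A$ be an efficient method, and let $\theta$ be as in one of the cases below. Then there is a constant $C$ such that, for arbitrarily large $N$, there are a dictionary $\mathcal D$ of $N$ atoms, an integer $m$ with $Mm\le\theta$, and a signal $f\in\mathcal A_1^m(\mathcal D)$ satisfying*
$$\|f-A_K(f)\|\ \ge\ m^{-4}K^{-1/2}\qquad\text{for all }1\le K\le N^{1/20}.\tag{1}$$
*The sparsity obeys the following bounds:*

* (a) $m\le2^{C\sqrt{\log N}}$, *if $\theta>\frac12$ is a constant;*
* (b) $m\le(\log N)^C$, *if $\theta>1$ is a constant;*
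* (c) $m\le C$, *if $\theta=\theta(m)$ tends to infinity, however slowly.*

*If $A$ is randomized, the inequality holds for each such $K$ with probability at least $\frac12$.*

In every case $m=N^{o(1)}$. At the end of the range in (1), the lower bound is thus $K^{-1/2-o(1)}$.

**Corollary 5.** (Saturation) *Assume the Clique Hypothesis, and let $\theta>\frac12$. There exist an efficient method $A$ and a constant $C$ such that*
$$\|f-A_K(f)\|\le Cm^CK^{-r}\qquad\text{whenever } f\in\mathcal A_1^m(\mathcal D),\ Mm\le\theta,\ K\ge1,$$
*if and only if $r\le\frac12$.*

**Corollary 6.** (Depth of search) *Assume the Clique Hypothesis. Suppose that an efficient method satisfies a Lebesgue-type inequality with depth $\phi(m)$, and any factor $C(m)$, whenever $Mm\le\theta$. Then, for some $\gamma>0$ and infinitely many $m$,*
$$\phi(m)\ge m^{\gamma\log m}\ \text{ if }\theta>\tfrac12,\qquad \phi(m)\ge\exp(m^\gamma)\ \text{ if }\theta>1.$$
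*If $\theta=\theta(m)\to\infty$, no such inequality holds with any function $\phi$.*

So the depth of search that efficient methods need jumps from $m$ to a superpolynomial function of $m$ as $\theta$ crosses $\frac12$. We have not optimized the exponents $4$ and $1/20$ in (1). We do not know whether, for a fixed $\theta>\frac12$, some finite depth independent of $N$ is attainable.

## 3. A linear system with no good sparse approximate solutions

The results of this section and the next are unconditional. The exponent $C_0$ in running times is absolute. Implied constants may depend on the fixed parameters, and $o(1)$ refers to $q\to\infty$.

**Theorem 7.** *For every $k\ge5$ there are constants $n\ge2$, $\kappa$ and $c>0$ with the following property. From a graph on $q$ vertices one can construct, in randomized time $O(q^{C_0})$, a vector $b$ and a matrix $L$ with columns $L_{j,a}$, $j\in[n]$, $a\in[q^4]$. All entries lie in $\{0,\pm1\}$, and $b$ and each column have at most $\kappa$ nonzero entries. Moreover:*

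1. *If the graph has a $k$-clique, then $b=\sum_{j=1}^nL_{j,a_j}$ for some $a_1,\dots,a_n$.*
2. *If it has none, then with probability $1-o(1)$,*
$$\|Ly-b\|_2\ge cK^{-1/2}\qquad\text{whenever }\|y\|_0\le K\text{ and }1\le K\le\tfrac14q^{1/4}.$$

No bound on the size of $y$ is assumed in the second statement. We describe the system here and prove its properties in Section 5.

As in [1], the unknowns are weights on local assignments, and the equations express their consistency. Our local assignments describe all $k$ vertices of a candidate clique in compressed form.

Let $V$ be the vertex set, and choose independent uniformly random functions $h_1,\dots,h_{24}:V^2\to V$. Introduce formal variables $w_1,\dots,w_k$. A *term* is either a variable or an expression $h_s(t,t')$, where $t,t'$ are terms with no common variable and $t$ contains the variable of least index. A *forest* is a set of terms in which every variable occurs exactly once. A *labeling* of a forest $F$ is an element of $V^F$.

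Given a pair $\pi=\{t,t'\}\subset F$ and $s\in[24]$, let $F_{\pi,s}$ be the forest in which $t,t'$ are replaced by $h_s(t,t')$. Applying the function $h_s$ to the two labels gives a map $V^F\to V^{F_{\pi,s}}$. Summation over its fibers defines an operator
$$P_{\pi,s}:\ell_1(V^F)\to\ell_1(V^{F_{\pi,s}}).$$
If two distinct variables $w_i,w_j$ are themselves terms of $F$, let $X_{ij}$ be multiplication by the indicator of those labelings in which the labels of $w_i,w_j$ are not adjacent. Equal labels count as not adjacent.

The unknowns are vectors $y_F\in\ell_1(V^F)$, one for each forest with $|F|\le4$. The system $Ly=b$ consists of the equations
$$\sum_{a\in V^F}y_F(a)=1,\qquad P_{\pi,s}\,y_F=y_{F_{\pi,s}},\qquad X_{ij}\,y_F=0,\tag{2}$$
for all such $F$ and all applicable $\pi,s,i,j$.

Let $n$ be the number of these forests. Number the labelings of each forest by elements of $[q^4]$, and assign zero columns to unused numbers. Each scalar unknown occurs in a bounded number of equations, and $b$ has $n$ nonzero entries. This gives $\kappa$.

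## 4. Dictionaries with small coherence that can carry a linear system

We need incoherent dictionaries in which a signal known in advance has a sparse representation for each possible choice of $a_1,\dots,a_n$.

**Definition.** An *$(n,q)$-carrier with parameters $(m,\mu)$* consists of:

* rational vectors $g_1,\dots,g_N$ with $1\le\|g_i\|\le2$ and $|\langle g_i,g_{i'}\rangle|\le\mu$ for $i\ne i'$;
* distinct *marked* indices $i(j,a)\in[N]$, for $j\in[n]$ and $a\in[q^4]$;
* a rational number $\tau\ge m^{-3/2}$, and a list of at most $m$ rational vectors called *targets*.

We require that for every $(a_1,\dots,a_n)\in[q^4]^n$ there be an $x$ with $\|x\|_0\le m$ and $\|x\|_\infty\le1$ such that $\sum x_ig_i$ is a target and
$$x_{i(j,a)}=\tau\ \text{ if }a=a_j,\qquad x_{i(j,a)}=0\ \text{ otherwise}.\tag{3}$$

A separate group of vectors for each tuple would need $q^{4n}$ groups. The point of the next theorem is that the exponent of $q$ does not depend on $n$.

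**Theorem 8.** *Fix $n\ge2$ and $\varepsilon>0$. In time $O(q^{C_0})$, and with probability $1-o(1)$, one can construct an $(n,q)$-carrier with $q^4\le N\le q^{4+o(1)}$ and any one of the following sets of parameters:*

* (a) $\mu m\le\frac12+\varepsilon$, *with* $m\to\infty$ *and* $m\le2^{O(\sqrt{\log q})}$;
* (b) $\mu m\le1+\varepsilon$, *with* $m\to\infty$ *and* $m\le(\log q)^{O(1)}$;
* (c) $\mu m=4n$ *and* $m=n\nu$, *for any fixed integer* $\nu\ge2$.

The device of tilting a simplex by a common vector, so as to balance positive and negative inner products, is taken from the example in [14]. The cancellations (5) and (6) below are finite-field relatives of the Dirac comb identity; compare [9].

*Proof of (a).* The carrier has two layers. The first stores the whole tuple in a symmetric matrix, although each of its vectors sees only a small part of that matrix. The second has vectors that depend on an entire entry $a_j$.

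*First layer.* Fix a prime $p\ge5$ with $\frac12(1+\frac6p)(1+\frac1p)\le\frac12+\varepsilon$, and put $\beta=1/(4np)$. Let $B$ be the least perfect square with $B\ge20\beta^{-2}\ln q$. Let $d$ be the least integer with $\binom d2\ge nB$, and put $m_0=p^d$. Then $d\to\infty$ and $d=O(\sqrt{\log q})$.

For $\lambda\in\mathbb F_p$ let $\omega_\lambda=pe_\lambda-\mathbf 1\in\mathbb R^p$, so that $\langle\omega_\lambda,\omega_{\lambda'}\rangle=p^2\delta_{\lambda\lambda'}-p$. For $v,z\in\mathbb F_p^d$ define
$$\psi_{v,z}=\Big(\sum_{u\in\mathbb F_p^d}(e_v\otimes e_u-e_u\otimes e_v)\otimes\omega_{u\cdot z}\Big)\oplus\mathbf 1_{p(p-2)}.$$
Expanding the inner product gives
$$\langle\psi_{v,z},\psi_{v',z'}\rangle=2\delta_{vv'}\sum_u\langle\omega_{u\cdot z},\omega_{u\cdot z'}\rangle-2\langle\omega_{v'\cdot z},\omega_{v\cdot z'}\rangle+p(p-2).$$
The sum over $u$ equals $p(p-1)m_0$ if $z=z'$. Otherwise it vanishes, since $u\cdot z=u\cdot z'$ for exactly $m_0/p$ values of $u$. The last two terms add up to $-p^2$ if $v'\cdot z=v\cdot z'$, and to $p^2$ otherwise. Hence
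$$\|\psi_{v,z}\|^2=\Delta:=2p(p-1)m_0-p^2,\qquad|\langle\psi_{v,z},\psi_{v',z'}\rangle|=p^2\quad\text{for }(v,z)\ne(v',z').$$
Choose a rational $\rho$, with $O(d)$ bits, such that $1\le\rho^2\Delta\le1+\frac1p$. Since $m_0\ge p\ge5$,
$$\rho^2p^2\le\frac{1+1/p}{2m_0\,(1-3/(2p))}\le\frac{1+4/p}{2m_0}.\tag{4}$$
If $Q$ is a symmetric $d\times d$ matrix over $\mathbb F_p$, then $u\cdot Qv=v\cdot Qu$. The antisymmetric terms therefore cancel in pairs, and
$$\sum_{v\in\mathbb F_p^d}\psi_{v,Qv}=0\oplus m_0\mathbf 1=:\psi^*.\tag{5}$$
The right side does not depend on $Q$.

*Second layer.* Choose disjoint sets $E_1,\dots,E_n$, each consisting of $B$ pairs $(i,i')$ with $1\le i<i'\le d$. Let $E$ be their union. For $j\in[n]$ and $a\in[q^4]$, let $\xi_{j,a}\in\mathbb R^E$ have independent uniformly random entries $\pm B^{-1/2}$ on $E_j$, and vanish elsewhere. By Hoeffding's inequality, with probability at least $1-2nq^8e^{-\beta^2B/2}=1-o(1)$, we have
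$$|\langle\xi_{j,a},\xi_{j',a'}\rangle|\le\beta\qquad\text{for all }(j,a)\ne(j',a').$$
Take a perfect square $\nu$ with $\frac{m_0}{2np}\le\nu\le\frac{m_0}{np}$. For $l\in[\nu]$ put
$$\eta_{j,a,l}=e_{j,a,l}-\frac1\nu\sum_{l'=1}^\nu e_{j,a,l'}.$$
These vectors form mutually orthogonal regular simplices, and $\sum_l\eta_{j,a,l}=0$.

*Coupling.* Define $\chi:\mathbb F_p\to\mathbb R$ by $\chi(\pm1)=\pm1$ and $\chi=0$ elsewhere. If $v$ is the $i$-th coordinate vector of $\mathbb F_p^d$, put
$$\zeta_{v,z}=\sum_{i':\,(i,i')\in E}\chi(z_{i'})\,e_{(i,i')}\in\mathbb R^E.$$
For all other $v$ put $\zeta_{v,z}=0$. In both cases $\|\zeta_{v,z}\|^2\le d$. The carrier consists of the vectors
$$g_{v,z}=\rho\psi_{v,z}\oplus0\oplus\big(-m_0^{-1}\zeta_{v,z}\big),\qquad g_{j,a,l}=0\oplus\eta_{j,a,l}\oplus\nu^{-1/2}\xi_{j,a}.$$
The marked vectors are the $g_{j,a,1}$. All norms lie in $[1,2]$, and $N=m_0^2+n\nu q^4=q^{4+o(1)}$.

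For large $q$, the inner products of distinct vectors are bounded in absolute value as follows.

* In the first layer, by (4), they are at most $\frac{1+4/p}{2m_0}+\frac d{m_0^2}\le\frac{1+6/p}{2m_0}$.
* In the second layer, for the same $(j,a)$, they equal $-\frac1\nu+\frac1\nu=0$.
* In the second layer, for different $(j,a)$, they are at most $\frac\beta\nu\le\frac1{2m_0}$.
* Between the layers they are at most $\frac1{m_0}\sqrt{d/\nu}\le\frac1{2m_0}$.

Set $\mu=\frac{1+6/p}{2m_0}$ and $m=m_0+n\nu\le(1+\frac1p)m_0$. Then $\mu m\le\frac12+\varepsilon$.

Given $a_1,\dots,a_n$, choose a symmetric $Q$ whose entry at each $(i,i')\in E_j$ is the sign of $\xi_{j,a_j}(i,i')$. Then $\sum_v\zeta_{v,Qv}=\sqrt B\sum_j\xi_{j,a_j}$. Put $\tau=m_0^{-1}\sqrt{B/\nu}$, which is rational and lies in $[m^{-3/2},1]$. By (5),
$$\sum_vg_{v,Qv}+\tau\sum_{j=1}^n\sum_{l=1}^\nu g_{j,a_j,l}=\rho\psi^*\oplus0\oplus0.$$
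This combination has $m$ terms and satisfies (3). Its value is the single target. □

*Proof of (b).* Fix a rational $\delta\in(0,\frac1{10})$ with $(1+\delta)^3(1+2\delta)\le1+\varepsilon$. Take a prime $p\in[\log^2q,\,2\log^2q]$ and the least $\ell$ with $p^\ell\ge q^4$. Regard $[q^4]$ as a subset of $\mathbb F_p^\ell$.

Let $\Lambda\subset\mathbb F_p^n$ contain exactly one nonzero vector from each line through the origin, including the coordinate vectors $v_1,\dots,v_n$. Put $u=p^{n-1}\ge p$. For large $q$ we have $|\Lambda|=\frac{p^n-1}{p-1}\le(1+\delta)u$.

Draw independent uniform vectors $z_1,\dots,z_{pu^2}\in\mathbb F_p^{n+\ell}$. For $\alpha\in\Lambda\times\mathbb F_p^\ell$ define $\psi_\alpha\in\mathbb R^{pu^2}$ by
$$\psi_\alpha(i)=1_{\{z_i\cdot\alpha=0\}}-\tfrac1p.$$
For an $\ell\times n$ matrix $W$ over $\mathbb F_p$ let
$$Z_W=\{i:\ z_i\cdot(v,Wv)=0\text{ for all }v\in\Lambda\}.$$
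A nonzero linear functional vanishes at exactly $|\Lambda|-u$ points of $\Lambda$, and $|\Lambda|-u-|\Lambda|/p=-1/p$. Therefore
$$\sum_{v\in\Lambda}\psi_{(v,Wv)}=u\,1_{Z_W}-\tfrac1p\mathbf 1.\tag{6}$$

We claim that, with probability $1-o(1)$, for all $\alpha\ne\alpha'$ and all $W$,
$$|\langle\psi_\alpha,\psi_{\alpha'}\rangle|\le\delta u,\qquad\big|\|\psi_\alpha\|^2-u^2\big|\le\delta u^2,\qquad|Z_W|\le(1+\delta)u.\tag{7}$$
Distinct $\alpha,\alpha'$ are linearly independent. So $\langle\psi_\alpha,\psi_{\alpha'}\rangle$ is a sum of independent centered variables bounded by $1$, with total variance at most $u^2/p$. By Bernstein's inequality, the first bound fails with probability at most $2e^{-\delta^2p/4}$.

The quantities $\|\psi_\alpha\|^2$ and $|Z_W|$ are sums of independent variables in $[0,1]$, with means $(1-\frac1p)u^2$ and $u$. By Chernoff's inequality, each of the other two bounds fails with probability $e^{-\Omega(p)}$. There are $q^{O(1)}$ conditions and $p\ge\log^2q$, which proves the claim.

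Let $\zeta=\frac1{2u}\mathbf 1_{2u}$, so that $\|\zeta\|^2=\frac1{2u}$. The carrier consists of the vectors
$$g_\alpha=(1+\delta)\big(u^{-1}\psi_\alpha\oplus\zeta\big),\qquad g'_i=(1+\delta)\big((-e_i)\oplus\zeta\big),\quad i\in[pu^2].$$
Their number is $q^{4+o(1)}$, and by (7) their norms lie in $[1,2]$. The marked vectors are the $g_{(v_j,a)}$, and $\tau=1$.

Apart from the factor $(1+\delta)^2$, the inner products of distinct vectors are:

* within $\frac\delta u$ of $\frac1{2u}$, for two vectors of the first kind;
* equal to $\frac1{2u}$, for two vectors of the second kind;
* equal to $\pm\frac1{2u}+\frac1{pu}$, for one vector of each kind.

So for large $q$ we may take $\mu=(1+\delta)^2(1+2\delta)/(2u)$. With $m=\lfloor2(1+\delta)u\rfloor$ we get $\mu m\le1+\varepsilon$ and $m\le(\log q)^{O(1)}$.

Given $a_1,\dots,a_n$, let $W$ have these columns. By (6),
$$\sum_{v\in\Lambda}g_{(v,Wv)}+\sum_{i\in Z_W}g'_i=(1+\delta)\Big(\big(-\tfrac1{pu}\mathbf 1\big)\oplus m'\zeta\Big),\qquad m'=|\Lambda|+|Z_W|\le m.$$
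This combination satisfies (3). The right sides for $m'\in[m]$ form the list of targets. □

*Proof of (c).* Take the vectors $2\eta_{j,a,l}$, defined as in (a) but with the given $\nu$, and mark those with $l=1$. Then $\mu=4/\nu$. The $n\nu$ vectors $2\eta_{j,a_j,l}$ sum to zero, so we may take $\tau=1$ and the single target $0$. □

## 5. Proofs

We first show that compression by $h_1,\dots,h_{24}$ can be undone, linearly and stably, on any small set. This is a variant of the known fact that expanders preserve the $\ell_1$ norms of sparse vectors [2]. Define $P:\ell_1(V^2)\to\ell_1([24]\times V)$ by
$$Pe_\alpha=\sum_{s=1}^{24}e_{(s,h_s(\alpha))}.$$

**Lemma 9.** *With probability $1-o(1)$, for every $T\subset V^2$ with $|T|\le\sqrt q$ there is a linear operator $R:\ell_1([24]\times V)\to\ell_1(T)$ such that $\|R\|\le1$ and $RPy=y$ for all $y\in\ell_1(T)$.*

*Proof.* Call the $24$ points $(s,h_s(\alpha))$ the neighbors of $\alpha$. Fix a set of $l\le\sqrt q$ elements of $V^2$, and reveal their neighbors one at a time. Each repeats an earlier one with conditional probability at most $l/q\le q^{-1/2}$.

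If there are fewer than $18l$ distinct neighbors, at least $6l$ repetitions have occurred. This has probability at most $2^{24l}q^{-3l}$. There are at most $q^{2l}$ sets of size $l$, and $\sum_{l\ge1}(2^{24}/q)^l=o(1)$. So we may assume that every set of size $l\le\sqrt q$ has at least $18l$ neighbors.

By Hall's theorem we can assign to each $\alpha\in T$ a set $U_\alpha$ of $18$ of its neighbors, with these sets pairwise disjoint. Define
$$(Sz)(\alpha)=\frac1{18}\sum_{i\in U_\alpha}z(i),\qquad\alpha\in T.$$
Then $\|S\|\le\frac1{18}$. Only the six remaining neighbors of $\alpha$ contribute to $SPe_\alpha-e_\alpha$, so $\|SP-I\|\le\frac13$ on $\ell_1(T)$. Take $R=(SP)^{-1}S$. □

*Proof of Theorem 7.* Suppose the graph has a $k$-clique. Substitute its vertices for $w_1,\dots,w_k$ and evaluate all terms. This gives one labeling of each forest, and the indicators of these labelings satisfy (2).

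Now suppose there is no $k$-clique and that the conclusion of Lemma 9 holds. Let $\|y\|_0\le K\le\frac14q^{1/4}$, and put $\delta=\|Ly-b\|_1$. We will show that $\delta$ is bounded below by a constant depending only on $k$. To do so we extend $y$ to forests of all sizes, in the spirit of flat extensions in moment problems [5].

Let $\Gamma\subset V$ be the set of vertices used by the labelings in the support of $y$. Then $|\Gamma^2|\le16K^2\le\sqrt q$. Let $R$ be the operator of Lemma 9 for $T=\Gamma^2$.

For any forest $F$ and pair $\pi\subset F$, define an operator $R_\pi$ that takes a family $(z_s)_{s\in[24]}$, with $z_s\in\ell_1(V^{F_{\pi,s}})$, to an element of $\ell_1(V^F)$. It applies $R$ separately for each fixed labeling of $F\setminus\pi$. The definition gives four properties.

* **(R1)** $\|R_\pi(z_s)_s\|_1\le\sum_s\|z_s\|_1$.
* **(R2)** $R_\pi(P_{\pi,s}z)_s=z$ if $z$ is supported on $\Gamma^F$.
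* **(R3)** If each $z_s$ is supported on $\Gamma^{F_{\pi,s}}$, then $R_\pi(z_s)_s$ is supported on $\Gamma^F$.
* **(R4)** $R_\pi$ commutes with operators that act only on the labels of terms outside $\pi$.

Write $z\approx z'$ if $\|z-z'\|_1\le C(k)\delta$. The constant may increase from line to line. It depends only on $k$, because the number of steps depends only on $k$ and all the operators applied have norm at most $1$.

We construct, by induction on $|F|$, vectors $y_F$ supported on $\Gamma^F$ that satisfy (2) with $\approx$ in place of equality. For $|F|\le4$ the given vectors do so. Let $|F|\ge5$, and for each pair $\pi\subset F$ put
$$y^\pi=R_\pi\big(y_{F_{\pi,s}}\big)_s.$$
By (R3), this vector is supported on $\Gamma^F$.

Let $\pi,\pi'$ be disjoint pairs in $F$. Merging $\pi$ by $h_s$ and $\pi'$ by $h_{s'}$ gives the same forest $G_{s,s'}$ in either order. Using (R4), then the induction hypothesis twice, and then (R2), we obtain
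$$P_{\pi',s'}\,y^\pi=R_\pi\big(P_{\pi',s'}\,y_{F_{\pi,s}}\big)_s\approx R_\pi\big(y_{G_{s,s'}}\big)_s\approx R_\pi\big(P_{\pi,s}\,y_{F_{\pi',s'}}\big)_s=y_{F_{\pi',s'}}.\tag{8}$$
Apply $R_{\pi'}$ to the two ends of (8), viewed as families indexed by $s'$. By (R2), this gives $y^\pi\approx y^{\pi'}$.

Two intersecting pairs cover at most three terms. Since $|F|\ge5$, some third pair is disjoint from both. Hence $y^\pi\approx y^{\pi'}$ for *all* pairs $\pi,\pi'$. Let $y_F$ be any one of these vectors.

We check the three relations in (2). The second, for a given pair $\pi'$, follows from (8) with any $\pi$ disjoint from $\pi'$. The first follows from the second, because $P_{\pi',s'}$ preserves the sum of the entries. For the third, choose $\pi$ disjoint from $\{w_i,w_j\}$ and use (R4):
$$X_{ij}\,y_F\approx X_{ij}\,y^\pi=R_\pi\big(X_{ij}\,y_{F_{\pi,s}}\big)_s\approx0.$$
This completes the induction.

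Finally take $F=\{w_1,\dots,w_k\}$. There is no $k$-clique, so every labeling of $F$ contains a nonadjacent pair. Therefore
$$1-C(k)\delta\le\|y_F\|_1\le\sum_{i<j}\|X_{ij}\,y_F\|_1\le C(k)\delta,$$
and $\delta\ge1/(2C(k))$.

The vector $Ly-b$ has at most $\kappa(K+1)\le2\kappa K$ nonzero entries. By the Cauchy–Schwarz inequality,
$$\|Ly-b\|_2\ge\frac{\delta}{\sqrt{2\kappa K}}\ge cK^{-1/2}.\qquad\square$$

*Proof of Theorem 4.* For each $k\ge5$ we use $A$ to build a test for $k$-cliques.

*The instance.* Given a graph on $q$ vertices, construct $L$ and $b$ by Theorem 7. Construct an $(n,q)$-carrier by the part of Theorem 8 that corresponds to the case under consideration.

In cases (a) and (b), take $\varepsilon$ small and $q$ large. In case (c), fix a large $\nu$, depending on $k$. In all cases we can arrange that
$$\mu m+\kappa/m\le\theta,\qquad m\ge\max(\kappa,\,9/c^2).\tag{9}$$
For large $q$ we also have $N^{1/20}\le\frac14q^{1/4}$, and $m$ satisfies the bound stated in the theorem with a constant depending on $k$ and $\theta$.

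Define
$$\tilde g_i=g_i\oplus m^{-1}L_{j,a}\ \text{ if }i=i(j,a),\qquad\tilde g_i=g_i\oplus0\ \text{ if $i$ is not marked}.$$
Let $\mathcal D$ consist of the normalized vectors $\tilde g_i$. We have $1\le\|\tilde g_i\|\le3$, and each inner product has changed by at most $\kappa/m^2$. So $M\le\mu+\kappa/m^2$, and $Mm\le\theta$ by (9).

For each target $f^0$ form the signal
$$f=\frac1{3m}\Big(f^0\oplus\frac\tau m\,b\Big),$$
and discard it if it is not in the span of $\mathcal D$.

*If there is a clique,* take $a_1,\dots,a_n$ from Theorem 7 and the corresponding $x$ from the definition of a carrier. By (3), one of the signals equals $\frac1{3m}\sum x_i\tilde g_i$. This signal belongs to $\mathcal A_1^m(\mathcal D)$.

*If there is no clique,* consider any combination of $K\le N^{1/20}$ atoms. Its second component has the form $\frac\tau{3m^2}Ly$ with $\|y\|_0\le K$. By Theorem 7 and (9), with probability $1-o(1)$, every signal on the list and every such $K$ satisfy
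$$\sigma_K(f)\ge\frac\tau{3m^2}\,cK^{-1/2}\ge\frac c3\,m^{-7/2}K^{-1/2}\ge m^{-4}K^{-1/2}.\tag{10}$$

*The test.* Run $A$ three times on each signal and each $K\le N^{1/20}$, and compute the squared errors exactly. Accept if some error is less than $m^{-4}K^{-1/2}$. The running time is $O_k(q^{C_1})$, where $C_1$ depends on $A$ but not on $k$.

By the Clique Hypothesis, there is a $k$ for which this test errs with probability greater than $\frac13$ on arbitrarily large graphs. Otherwise the finitely many exceptional sizes for each $k$ could be handled by exhaustive search. By (10), all sufficiently large graphs among these contain a $k$-clique.

For such a graph, suppose that every successful outcome of the construction had some $K\le N^{1/20}$ at which $A$ violates (1), on the signal in $\mathcal A_1^m(\mathcal D)$, with probability greater than $\frac12$. The test would then accept with probability at least $\frac78-o(1)$, a contradiction. So some outcome gives a dictionary and a signal satisfying (1). Since $N\ge q^4$, these dictionaries are arbitrarily large. □

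*Proof of Corollary 5.* For $r\le\frac12$ use OGA and Theorem 3. For $r>\frac12$, apply Theorem 4(a) with $K=\lfloor N^{1/20}\rfloor$. The assumed estimate would give $K^{r-1/2}\le Cm^{C+4}=N^{o(1)}$, which is false for large $N$. □

*Proof of Corollary 6.* The signals in Theorem 4 have $\sigma_m(f)=0$, so a Lebesgue-type inequality forces $A_{\phi(m)}(f)=f$. By (1), $\phi(m)>N^{1/20}$.

In case (c) this is impossible, because $m$ is bounded while $N\to\infty$. In cases (a) and (b) it shows that $m\to\infty$ along the sequence. The stated bounds then follow from $\log N\ge(\log m)^2/C^2$ and $\log N\ge m^{1/C}$, respectively. □
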